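# The Number of Modes Forced by Matching Sample Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment methods estimate a density without being told its number of modes, and a recent parametrization by the Hellinger distance is designed to reproduce the sample moments up to any even order. We determine how far the order can be raised before exact matching creates false modes. Let $m$ samples be drawn from a finite Gaussian mixture, let $2n$ be the order, and put $t=(2n-\ln m)/\sqrt{\ln m}$. If $t$ is below a negative constant, then with high probability some matching density has exactly the true modes. If $t$ is large, the least number of modes of a matching density is of order $t\sqrt{\ln t}$. The lower bound covers all densities, and hence every prior, distance and parametrization. Thus the critical order is $\ln m$ for every mixture, and once $n$ is a power of $m$ the number of forced modes is proportional to $n$. We also prove an error lower bound for the Hellinger parametrization with a Gaussian prior. Unless the mixture is a single Gaussian, this estimator cannot have both a bounded number of modes and a polynomial rate of convergence.

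## I. Introduction

A density estimate is often read through its modes. They are the clusters in mean-shift clustering and the competing hypotheses in a non-Gaussian filter. An estimator that is not given the number of modes should therefore find the true ones without inventing others.

Wu and Lindquist [1] proposed an estimator that takes no such input. Among the densities whose power moments up to order $2n$ equal those of $m$ samples, they seek the one closest to a prior $r$ in the Hellinger distance, and arrive at
$$\hat p=r/\omega^2,\qquad \omega \text{ a polynomial of degree at most } 2n. \tag{1}$$
The Kullback–Leibler distance leads to $r/\omega$ instead [2], [3]. The features stressed in [1] are that the match is exact, that the order is arbitrary, and that multimodal densities need no special treatment. The consistency argument there lets $n$ and $m$ grow with no relation between them, while the simulations, mostly on Gaussian mixtures, use orders 4 and 6. We ask how far the order can be raised, perhaps with a better prior or distance, if the modes are to remain meaningful.

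Several lines of work come close to this question. Johnson and Rogers [4] studied the moment problem for unimodal distributions with deterministic moments. Lindsay [5] and Wu and Yang [6] studied the solvability of the moment equations within mixture models. Donoho [7] and Davies and Kovac [8] minimized the number of modes over a neighborhood of the empirical distribution. Such a neighborhood is chosen to contain the true density, whereas the set of matching densities almost surely does not contain it.

The closest results concern kernel estimators [9], [10]. Geshkovski, Rigollet and Sun [10] showed that the Gaussian kernel estimator with bandwidth $\beta^{-1/2}$, applied to $m$ Gaussian samples, has on average $\Theta(\sqrt{\beta\ln\beta})$ modes when $m^c\le\beta\le m^{2-c}$. These modes lie in two belts in the tails, where sampling noise dominates the slope of the density. We use the same picture. Their tool, the Kac–Rice formula, counts the critical points of one explicit random function. Here we must treat all solutions of a random moment problem at once, including irregular ones chosen after seeing the data. To our knowledge, this problem has not been studied before.

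Section II states the main theorem, which locates the threshold and gives the order of the least number of modes above it. Section III reduces the problem to inequalities for polynomials. The lower bound is proved in Section IV and a construction attaining it is given in Section V. Section VI derives the consequences for the estimator (1).

## II. Problem formulation

Let $X_1,\dots,X_m$ be independent samples from a law $P$ with density $p$. Write $P_mg=\frac1m\sum_i g(X_i)$, and let $\Pi_d$ denote the real polynomials of degree at most $d$.

**Definition II.1.** A density $q$ has *turning points* $a_1<\dots<a_{2k-1}$ if it is alternately nondecreasing and nonincreasing, in that order, on the $2k$ open intervals into which they divide $\mathbb R$. Its *number of modes* is the least such $k$, or $\infty$ if there is none. We do not require $q$ to be continuous or bounded.

**Definition II.2 (Order $2n$ modality problem).** A density $q$ is *matching* if $\int gq\,dx=P_mg$ for all $g\in\Pi_{2n}$. The problem is to find the least number $N_{m,n}$ of modes of a matching density.

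Clearly $N_{m,n}$ is nondecreasing in $n$. For $n\ge m$ there is no matching density, as $g=\prod_i(x-X_i)^2$ shows. We therefore assume $1\le n<m$, and put
$$t=\frac{2n-\ln m}{\sqrt{\ln m}}.$$

**Theorem II.3.** *Let $p$ be a finite Gaussian mixture with $\kappa$ modes. There are positive constants $c,C,t_0,n_0$, depending only on $p$, with the following properties.*

*(i) If $t\le -t_0$, then with probability at least $1-C/\ln m$ some matching density increases and decreases on the same intervals as $p$, and $N_{m,n}=\kappa$ provided $n\ge n_0$.*

*(ii) If $t\ge t_0$, then with probability at least $1-C/t$,*
$$c\,t\sqrt{\ln t}\ \le\ N_{m,n}\ \le\ C\,t\sqrt{\ln t}.$$

Consequently, for each fixed $k\ge\kappa$, the highest order that a density with at most $k$ modes can match is $\ln m+O_P(\sqrt{\ln m})$. Beyond that order the theorem gives the following, for any fixed $\eta>0$.

| Order $2n$ | Order of $N_{m,n}$ |
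|---|---|
| $(1+\eta)\ln m$ | $\sqrt{\ln m\,\ln\ln m}$ |
| $(\ln m)^{1+\eta}$ | $n\sqrt{\ln\ln m/\ln m}$ |
| at least $m^\eta$ | $n$ |

Throughout, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$. Taking $t_0$ large forces $m$ to be large in both parts of the theorem.

The number $N_{m,n}$ is invariant under affine changes of variable. We may thus assume that the largest variance in the mixture is 1, and that the extreme means of the components with this variance are $\pm b$, where $b\ge0$. With $T(x)=\Pr(|X_1|>x)$, we then have
$$p(x)\asymp e^{-x^2/2+b|x|},\qquad \frac{p'(x)}{p(x)}=-x+O(1),\qquad T(|x|)\asymp\frac{p(x)}{1+|x|}. \tag{2}$$
The analytic function $p'$ has finitely many real zeros, each of finite order. Hence there is $\alpha\ge1$ such that every interval $E$ of length $|E|\le 1$ satisfies
$$\int_E|p'/p|\,dx\gtrsim|E|^\alpha. \tag{3}$$

## III. Existence of solutions with few modes

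We first check that the problem is solvable. The deconvolution device in the proof is that of Lindsay [5].

**Lemma III.1.** *Almost surely, $N_{m,n}\le n+1$.*

*Proof.* The samples are distinct and $m>n$, so $P_mg^2>0$ for nonzero $g\in\Pi_n$. Let $g_\eta(x)$ be the average of $g$ over $[x-\eta,x+\eta]$. The map $g\mapsto g_\eta$ is invertible on $\Pi_{2n}$ and tends to the identity as $\eta\to0$. For small $\eta$, the functional $g_\eta\mapsto P_mg$ therefore has a positive definite Hankel matrix. Such a functional is represented by a positive measure with $n+1$ atoms [11, Ch. 9]. Convolving this measure with the uniform density on $[-\eta,\eta]$ gives a matching step function with at most $n+1$ upward jumps. ∎

The next two lemmas give a necessary and a sufficient condition for having fewer modes. The first is the multimodal form of the classical condition for unimodal laws [4].

**Lemma III.2.** *Let $q$ be a matching density with turning points $a_1,\dots,a_{2k-1}$. If $f\in\Pi_{2n+1}$ and $f(x)\prod_i(x-a_i)\ge0$ on $\mathbb R$, then $P_mf'\ge0$.*

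*Proof.* The polynomial $f$ vanishes at each $a_i$. It is nonpositive on the intervals of increase and nonnegative on those of decrease. Fix $y>0$. On an interval of increase, the set $\{q>y\}$ is empty or is a bounded interval from some $x$ to some $a_i$. The integral of $f'$ over it is $-f(x)\ge0$. Intervals of decrease are treated symmetrically. Hence
$$P_mf'=\int f'q\,dx=\int_0^\infty\int_{\{q>y\}}f'\,dx\,dy\ge0.\qquad∎$$

**Lemma III.3.** *There is $\varepsilon_0>0$, depending only on $p$, with the following property. Let $I$ be $\mathbb R$ or a compact interval with all real zeros of $p'$ in its interior. Let $\Delta$ be a linear functional on $\Pi_{2n}$ such that*
$$|\Delta(f')|\le\varepsilon_0\int_I|fp'|\,dx,\qquad f\in\Pi_{2n+1}. \tag{4}$$
*Then there is $q_I\ge0$ on $I$, increasing and decreasing on the same intervals as $p$, such that $\int_Igq_I\,dx=\int_Igp\,dx+\Delta(g)$ for all $g\in\Pi_{2n}$.*

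*Proof.* By the Hahn–Banach theorem in $L^1(I,|p'|dx)$, there is $h$ with $|h|\le\varepsilon_0$ and $\Delta(f')=-\int_Ifp'h\,dx$. The choice $f=1$ gives $\int_Ip'h\,dx=0$. Put
$$q_I(x)=p(x)+\int_{\inf I}^xp'h\,dy .$$
Then $q_I-p$ vanishes at both ends of $I$, faster than any power if $I=\mathbb R$. Integration by parts gives the moment identities.

Since $q_I'=(1+h)p'$ almost everywhere, the intervals of monotonicity are preserved if $\varepsilon_0<1$. Choose $\varepsilon_0$ so that, in addition, $\varepsilon_0\|p'\|_1<p$ at every zero of $p'$. Then $q_I$ is nonnegative at these zeros and at the ends of $I$, and hence everywhere. ∎

## IV. A lower bound on the number of modes

By Lemma III.2, it suffices to show that any short list of turning points admits a polynomial $f$ with the prescribed signs and $P_mf'<0$. We build $f$ from three factors. The first cancels the Gaussian decay of $p$, the second carries the signs, and the third is concentrated near one point.

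### A. Two polynomial multipliers

Let $R\ge1$ and $u(x)=(R^2-x^2)/2$. The first factor comes from Sonin's auxiliary function for the Hermite equation [12, Ch. VII]. Its degree is the source of the threshold $\ln m$.

**Lemma IV.1.** *There is a polynomial $W$, positive on $\mathbb R$ and of degree at most $R^2/2+5$, such that on $[-R,R]$*
$$e^{-u}\le W\le(1+u)e^{-u},\qquad |W'|\lesssim RW,\qquad |W''|\lesssim R^2W .$$

*Proof.* Let $j=\lceil R^2/4+1/2\rceil$. The Hermite function $y=\mathrm{He}_j(x)e^{-x^2/4}$ solves $y''+\Lambda y=0$ with $\Lambda=j+\frac12-\frac{x^2}4$, and $\Lambda\ge1$ on $[-R,R]$. The function $\Psi=y'^2+\Lambda y^2$ is $e^{-x^2/2}$ times an even polynomial of degree at most $2j+2$. It vanishes at infinity and satisfies $\Psi'=-xy^2/2$, so it is positive on $\mathbb R$.

On $[0,R]$ we have $\Lambda'/\Lambda\le\Psi'/\Psi\le0$. Therefore, on $[-R,R]$,
$$1\le\Psi(x)/\Psi(R)\le\Lambda(x)/\Lambda(R)\le1+u(x).$$
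There we also have $|\Psi'|\le R\Psi$ and $|\Psi''|=|y^2/2+xyy'|\le R\Psi$. Take $W=e^{-u}\Psi/\Psi(R)$. ∎

The obvious second factor, $\prod_i(x-a_i)$, can vary exponentially in size. We replace it by a bounded polynomial with the same signs that is rarely small, wherever the turning points lie.

**Lemma IV.2.** *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Let $0<\theta_*\le\pi/4$ and let $d$ be a positive integer. Let $a_1<\dots<a_{2k-1}$ and $y_1,\dots,y_{k'}$ be real, with $k\ge1$ and $k+k'\le c_\gamma d\theta_*$. Then there is $B\in\Pi_{2d}$ such that*

*(a) $B(x)\prod_i(x-a_i)\ge0$ on $\mathbb R$, and $B=B'=0$ at every $y_i$;*

*(b) $|B|\le1$ on $[-R,R]$;*

*(c) $|B(R\cos\theta)|\ge c_\gamma$ for all $\theta\in[\theta_*,2\theta_*]$ outside a set of measure at most $\gamma\theta_*$.*

*Proof.* We first find a rational function with the right signs. Let the interval $E=[R\cos2\theta_*,R\cos\theta_*]$ have midpoint $x_0$, and put $z_0=x_0+\mathrm i|E|$. Set
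$$A_1=c_0\prod_{i\text{ odd}}(x-a_i),\qquad A_2=\prod_{i\text{ even}}(x-a_i),\qquad\varphi=A_1/A_2,$$
with $c_0>0$ chosen so that $|\varphi(z_0)|=1$. The zeros and poles interlace, so $0<\arg\varphi<\pi$ in the upper half-plane.

Up to sign, $\ln|\varphi|$ is the harmonic conjugate of $\arg\varphi-\pi/2$ that vanishes at $z_0$. Conjugation is a contraction in $L^2$ of the harmonic measure at $z_0$, and this measure has density at least $1/(4|E|)$ on $E$. Hence
$$\int_E(\ln|\varphi|)^2dx\le\pi^2|E|.$$
Since $\sin\theta$ varies by a factor of at most 2 on $[\theta_*,2\theta_*]$, we get $|\ln|\varphi(R\cos\theta)||\le2\pi/\sqrt\gamma$ there, outside a set of measure at most $\gamma\theta_*/2$. The function
$$\psi=\frac{2A_1A_2}{A_1^2+A_2^2}$$
has the signs required in (a), and $|\psi|=1/\cosh\ln|\varphi|\le1$ on $\mathbb R$.

It remains to clear the denominator. Give the complex polynomials of degree at most $d$ the squared norm $\frac1\pi\int_0^\pi|g(R\cos\theta)|^2d\theta$. The multiples of
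$$Q=(A_1+\mathrm iA_2)\prod_i(x-y_i)$$
form a subspace of codimension $k+k'$. For real $x$, let $K(x)$ be the sum of $|e(x)|^2$ over an orthonormal basis of this subspace. Then $K\in\Pi_{2d}$ is $|Q|^2$ times a nonnegative polynomial. The corresponding sum for the whole space is
$$K_d(R\cos\theta)=1+2\sum_{j=1}^d\cos^2j\theta=d+\frac12+\frac{\sin(2d+1)\theta}{2\sin\theta}.$$
Thus $0\le K\le K_d\le2d+1$ on $[-R,R]$, and $\int_0^\pi(K_d-K)\,d\theta=\pi(k+k')$.

Take $c_\gamma\le\gamma/(8\pi)$. Then $d\theta_*\ge2$, so $K_d\ge d/2$ on $[\theta_*,2\theta_*]$. By Markov's inequality, $K\ge d/4$ there outside a set of measure at most $4\pi(k+k')/d\le\gamma\theta_*/2$. The polynomial $B=\psi K/(2d+1)$ has all three properties, provided also $c_\gamma\le1/(12\cosh(2\pi/\sqrt\gamma))$. ∎

### B. Local statistics of the sample

Assume for now that $n\le c_*m$, where $c_*$ is a small constant. Put $s=2n-\ln m$ and define $R>2b$ by
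$$me^{-R^2/2+bR}=s.$$
Let
$$\tau=\frac sR,\qquad U=\min\Big\{\frac{\ln\tau}{20},\frac{R^2}8\Big\},\qquad\theta_*=\frac{\sqrt U}R,\qquad M=\Big\lfloor\frac s{20}\Big\rfloor .$$
We have $R\lesssim\sqrt{\ln m}$ and $\tau\gtrsim t$. Taking $c_*$ small and $t_0$ large makes $R$, $\tau$ and $U$ as large as we wish, and the constants in this subsection do not depend on that choice. By (2) and Lemma IV.1,
$$s\lesssim mp\lesssim se^{u}\ \text{ on }[-R,R],\qquad mT(R)\asymp\tau,\qquad\deg W\le\ln m+\frac s2. \tag{5}$$

For $1\le i\le M$, put $\theta_i=(i-\frac12)\pi/M$ and $x_i=R\cos\theta_i$. The cell
$$I_i=\{R\cos\theta:|\theta-\theta_i|\le\pi/(2M)\}$$
has length $\ell_i\asymp R\sin\theta_i/M$. The Lagrange polynomial $l_j\in\Pi_{M-1}$ with $l_j(x_i)=\delta_{ij}$ is
$$l_j(R\cos\vartheta)=\pm\frac{\sin\theta_j\cos M\vartheta}{M(\cos\vartheta-\cos\theta_j)}.$$

For complex $\vartheta$ with $0\le\operatorname{Re}\vartheta\le\pi$, we have
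$$|\cos\vartheta-\cos\theta_i|=2\Big|\sin\frac{\vartheta+\theta_i}2\,\sin\frac{\vartheta-\theta_i}2\Big|\ge\frac{\sin\theta_i}\pi|\vartheta-\theta_i| .$$
Hence the disc $|\zeta-x_i|\le2\ell_i$ consists of points $R\cos\vartheta$ with $|\vartheta-\theta_i|\lesssim1/M$. On this disc $|\cos M\vartheta|\lesssim\min\{1,M|\vartheta-\theta_j|\}$. The same inequality with index $j$ then gives $|l_j|\lesssim\langle i-j\rangle^{-1}$, where $\langle k\rangle=1+|k|$.

Now let $0<\varepsilon\le1$, and let $B$ be a real polynomial of degree at most $\varepsilon M$ with $|B|\le1$ on $[-R,R]$. Bernstein's inequality gives
$$\Big|\frac d{d\vartheta}B(R\cos\vartheta)\Big|\le\varepsilon Me^{\varepsilon M|\operatorname{Im}\vartheta|}, \tag{6}$$
so $|B-B(x_j)|\lesssim\varepsilon\langle i-j\rangle$ on the same disc. By Cauchy's estimates, both
$$g=l_j^8\qquad\text{and}\qquad g=\varepsilon^{-1}(B-B(x_j))\,l_j^8$$
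satisfy, with an absolute constant $C_1$,
$$|g^{(v)}|\le C_1\ell_i^{-v}\langle i-j\rangle^{-7}\quad\text{on }I_i,\qquad v=0,1,2,\quad1\le i\le M. \tag{7}$$
Let $\mathcal G_j$ be the set of all $g\in\Pi_{9M}$ satisfying (7).

Let $\mathcal J$ be the set of indices $j$ whose cells lie in $[R\cos2\theta_*,R\cos\theta_*]$. Its cardinality is $J\asymp M\theta_*\asymp\tau\sqrt U$. For $j\in\mathcal J$, let $V_j$ be the union of the cells $I_i$ with $|i-j|\le\sqrt\tau$. These cells have lengths $\ell_i\asymp\ell:=\sqrt U/s$. Moreover $R|V_j|\lesssim\sqrt{U/\tau}\le1$, so $p$ and $W$ vary by bounded factors on $V_j$. Put
$$\nu_j=mp(x_j)\ell,\qquad\sigma_j=W(x_j)\sqrt{\nu_j}/\ell .$$
Up to constants, $\nu_j$ is the expected number of samples in a cell of $V_j$. Since $u(x_j)\le2U\le\frac1{10}\ln\tau$, we obtain from (5)
$$1\lesssim\nu_j\lesssim\tau^{1/8},\qquad\sigma_j\gtrsim s\tau^{-1/8}. \tag{8}$$

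For $g\in\mathcal G_j$ write $h_g=(Wg)'/\sigma_j$, and define
$$Z_j=mP_m\big(h_{l_j^8}1_{V_j}\big),\qquad Y_j=\sup_{g\in\mathcal G_j}\big|mP_m(h_g1_{V_j})\big|,\qquad F_j=mP_m\Big(1_{[-R,R]\setminus V_j}\sup_{g\in\mathcal G_j}|h_g|\Big).$$
Note that $|Z_j|\le Y_j$. The variable $-Z_j$ measures the slope of the sample near $x_j$. The next lemma says that these slopes are of size one but cancel when summed.

**Lemma IV.3.** *There is $\gamma\in(0,1)$, depending only on $p$, such that for $j\in\mathcal J$ and for $A\subset\mathcal J$ with $|A|\le\tau$,*
$$\mathbb EY_j\lesssim1,\qquad\mathbb EF_j\lesssim\frac1\tau,\qquad\mathbb E\min\{|Z_j|,1\}\ge4\gamma,\qquad\mathbb E\Big|\sum_{j\in A}Z_j\Big|\lesssim\sqrt{|A|}.$$

*Proof.* By (7) and Lemma IV.1,
$$|(Wg)^{(v)}|\lesssim W\,(R+1/\ell_i)^v\langle i-j\rangle^{-7}\quad\text{on }I_i. \tag{9}$$
In particular,
$$|(Wg)^{(v)}|/\sigma_j\lesssim\ell^{1-v}\nu_j^{-1/2}\langle i-j\rangle^{-7}\quad\text{on }I_i\subset V_j. \tag{10}$$
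Integration by parts and $|p'|\lesssim Rp$ now give, uniformly in $g\in\mathcal G_j$,
$$\Big|m\int_{V_j}h_g\,p\,dx\Big|\lesssim\sqrt{\nu_j}\,(\tau^{-7/2}+R\ell)\lesssim\tau^{-1/2}. \tag{11}$$

On a cell $I_i=[x',x'']\subset V_j$, put $D_i(x)=m(P_m-P)([x',x])$. Then $\mathbb E|D_i(x)|\lesssim\sqrt{\nu_j}$, and
$$\Big|\int_{I_i}h_g\,dD_i\Big|\le|h_g(x'')D_i(x'')|+\int_{I_i}|h_g'D_i|\,dx .$$
By (10), the supremum of the right side over $g$ has mean $O(\langle i-j\rangle^{-7})$. Summing over $i$ and adding (11) proves the first claim.

If $|i-j|>\sqrt\tau$, then $R\sin\theta\lesssim\sqrt U+R\langle i-j\rangle/M\lesssim\langle i-j\rangle$ on $I_i$. Hence $R\ell_i\lesssim\langle i-j\rangle$, and $mpW\lesssim s(1+u)\lesssim s\langle i-j\rangle^2$ on $I_i$. By (8) and (9),
$$\mathbb EF_j\lesssim\frac s{\sigma_j}\sum_{|i-j|>\sqrt\tau}\langle i-j\rangle^{-4}\lesssim\tau^{1/8-3/2},$$
which proves the second claim.

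For the third, let $h=h_{l_j^8}1_{V_j}$. The function $Wl_j^8$ equals $W(x_j)$ at $x_j$ and vanishes at $x_{j+1}$. The Cauchy–Schwarz inequality therefore gives $\int h^2dx\gtrsim W(x_j)^2/(\ell\sigma_j^2)=\ell/\nu_j$. Thus $\mathbb EZ_j^2\ge m\int h^2p\,dx\gtrsim1$. On the other hand, (8), (10) and (11) give
$$\mathbb EZ_j^4\lesssim(\mathbb EZ_j)^4+\Big(m\int h^2p\,dx\Big)^2+m\int h^4p\,dx\lesssim1 .$$
The claim follows from the Paley–Zygmund inequality applied to $Z_j^2$.

Finally, let $G_j=1_{V_j}\sup_{g\in\mathcal G_j}|h_g|$. By (10), $G_j\lesssim(mP(I_i))^{-1/2}\langle i-j\rangle^{-7}$ almost everywhere on $I_i$. For every $A\subset\mathcal J$ this yields
$$m\int\Big(\sum_{j\in A}G_j\Big)^2p\,dx\lesssim\sum_i\Big(\sum_{j\in A}\langle i-j\rangle^{-7}\Big)^2\lesssim|A|. \tag{12}$$
So $\sum_{j\in A}Z_j$ has variance $O(|A|)$. By (11) its mean is $O(|A|\tau^{-1/2})$, and the last claim follows. ∎

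### C. Proof of the lower bound in Theorem II.3

Let $H$ be a large integer, to be fixed in terms of $p$. We may assume $\min\{\tau,J\}\ge2H$. Divide $\mathcal J$ into blocks of between $H$ and $2H$ consecutive indices, and put
$$S_1=\sum_{j\in\mathcal J}\min\{|Z_j|,1\},\quad S_2=\sum_{j\in\mathcal J}Y_j,\quad S_3=\sum_{\text{blocks }A}\Big|\sum_{j\in A}Z_j\Big|,\quad S_4=\sum_{j\in\mathcal J}F_j .$$

The Efron–Stein inequality [13, Thm. 3.1] states that $\operatorname{Var}S\le\sum_i\mathbb E(S-S^{(i)})^2$ whenever $S^{(i)}$ is a function of the samples other than $X_i$. Deleting $X_i$ from the sums $mP_m(\cdot)$ changes each of $S_1,S_2,S_3$ by at most $\sum_jG_j(X_i)$. By (12), their variances are $O(J)$.

Let $k'$ be the number of samples outside $[-R,R]$. Its mean and variance are $O(\tau)$. Apply Chebyshev's inequality to $S_1,S_2,S_3,k'$ and Markov's inequality to $S_4$. With probability $1-O(H/\tau)$ we obtain
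$$S_1\ge3\gamma J,\qquad S_2\lesssim J,\qquad S_3+S_4\lesssim J/\sqrt H,\qquad k'\lesssim\tau, \tag{13}$$
with constants independent of $H$. The rest of the argument is deterministic.

Let $0<\varepsilon\le c_\gamma/\pi$ and $d=\lfloor\varepsilon M/2\rfloor$. Suppose that (13) holds and that some matching density has $k$ modes, where
$$k+k'\le c_\gamma d\theta_*. \tag{14}$$
Apply Lemma IV.2 to its turning points and to the $k'$ outlying samples, and write $B_j=B(x_j)$. If $|B_j|<c_\gamma/2$, then by (6) the whole cell $I_j$ corresponds to exceptional angles in Lemma IV.2(c). This happens for at most $\gamma M\theta_*/\pi\le2\gamma J$ indices in $\mathcal J$. Therefore
$$\sum_{j\in\mathcal J}|B_jZ_j|\ge\frac{c_\gamma}2(S_1-2\gamma J)\ge\frac{c_\gamma\gamma}2J. \tag{15}$$

The polynomial $f_j=WBl_j^8$ has degree at most $\ln m+s/2+9M\le2n$. It has the signs required in Lemma III.2, and its derivative vanishes at the outlying samples. Since $Bl_j^8=B_jl_j^8+\varepsilon g$ with $g\in\mathcal G_j$,
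$$0\le mP_mf_j'/\sigma_j\le B_jZ_j+\varepsilon Y_j+2F_j .$$
It follows that $|B_jZ_j|\le B_jZ_j+2\varepsilon Y_j+4F_j$. By (6), the numbers $B_j$ vary by at most $2\pi\varepsilon H$ within a block. Summing block by block gives
$$\sum_{j\in\mathcal J}|B_jZ_j|\le S_3+(2\pi H+2)\varepsilon S_2+4S_4\lesssim(H^{-1/2}+\varepsilon H)J .$$
Fix $H$ large and then $\varepsilon$ small, both in terms of $p$. The last bound then contradicts (15).

Thus (14) fails, and $N_{m,n}\ge c\tau\sqrt U-C\tau$. Now fix $c_*$ and $t_0$ so that $U$ is large enough to absorb the second term. Since $\tau\gtrsim t$ and $s=t\sqrt{\ln m}\gtrsim t\sqrt{\ln t}$, we conclude that with probability $1-O(1/t)$,
$$N_{m,n}\gtrsim\tau\sqrt U\asymp\min\{\tau\sqrt{\ln\tau},\,s\}\gtrsim t\sqrt{\ln t}.$$

If $n>c_*m$, we use $N_{m,n}\ge N_{m,\lfloor c_*m\rfloor}$. This changes $t$ only by a bounded factor, so the conclusion persists after enlarging $t_0$. ∎

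## V. Solutions attaining the lower bound

We now construct matching densities with few modes. Lemma III.3 handles the central part of the sample, and the extreme samples are either absorbed or replaced by a short quadrature rule.

### A. Weighted polynomial inequalities

Let $\rho$ be large. In this section we put $I=[-\rho,\rho]$, $d=2n+1$ and
$$u(x)=\frac{\rho^2-x^2}2,\qquad\lambda=\frac{\rho^2}2-(b+1)\rho,\qquad w(x)=e^{\lambda(1-x^2/\rho^2)} .$$
Let $\mathcal F=\{f\in\Pi_d:\max_I|f|w=1\}$. By homogeneity, it suffices to verify (4) on this compact set. Let $D(x)=(P_m-P)((-\infty,x])$, so that
$$\mathbb E|D(x)|\le\min\Big\{\sqrt{T(|x|)/m},\ 2T(|x|)\Big\}. \tag{16}$$
The first inequality below is a weighted Bernstein–Walsh estimate of the kind developed by Mhaskar and Saff [14].

**Lemma V.1.** *Suppose $d\le\lambda+\beta\rho$ with $\beta\ge1$. For $f\in\mathcal F$, real $\theta$ and $y\ge0$,*
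$$\ln|f(\rho\cos(\theta+\mathrm iy))|\le(d-\lambda)y+\lambda y^2-\lambda e^{-2y}\sin^2\theta, \tag{17}$$
$$|f^{(v)}|\,w\lesssim(\beta^2\rho)^v\quad\text{on }I,\qquad v=1,2, \tag{18}$$
$$\int_I|fp'|\,dx\gtrsim\beta^{-2\alpha}p(\rho). \tag{19}$$
*Moreover,*
$$\mathbb E\sup_{f\in\mathcal F}\Big(|f'D|(\rho)+|f'D|(-\rho)+\int_I|f''D|\,dx\Big)\lesssim\frac{\beta^4p(\rho)}{\sqrt{mT(\rho)}}. \tag{20}$$

*Proof.* The entire function $z^df(\rho(z+1/z)/2)e^{\lambda(1-z^2)/2}$ has modulus at most 1 on the unit circle, and hence at $z=e^{\mathrm i\theta-y}$. Together with $1-e^{-2y}\ge2y-2y^2$, this gives (17).

For $\zeta=\rho\cos(\theta+\mathrm iy)$ we have $|\zeta-\rho|+|\zeta+\rho|=2\rho\cosh y$. Consequently
$$\rho y^2/2\le\rho(\cosh y-1)\le\operatorname{dist}(\zeta,I). \tag{21}$$
Let $x\in I$ and $|\zeta-x|\le\delta:=1/(\beta^2\rho)$. Then $y\le\sqrt2/(\beta\rho)$, so the first two terms in (17) are bounded above by a constant. Taking imaginary and real parts of $\zeta$ gives $\rho y|\sin\theta|\le\delta$ and $|\rho\cos\theta-x|\le2\delta$. Hence $\lambda e^{-2y}\sin^2\theta=\ln w(x)+O(1)$. Thus $|f(\zeta)|\lesssim1/w(x)$, and Cauchy's estimates give (18).

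By (18) and $|w'|\le\rho w$, we have $|f|w\ge1/2$ on an interval $E\subset I$ of length $\asymp\delta$. Since $\rho-|x|\le2u/\rho$, (2) gives $p/w\gtrsim p(\rho)e^{2u/\rho}$ on $I$. If $E$ meets $\{|x|\ge\rho/2\}$, then $|p'/p|\gtrsim\rho$ on $E$, and $\int_E|fp'|\,dx\gtrsim\beta^{-2}p(\rho)$. Otherwise $u\ge3\rho^2/8$ on $E$, and (3) gives
$$\int_E|fp'|\,dx\gtrsim p(\rho)e^{3\rho/4}(\beta^2\rho)^{-\alpha}.$$
In both cases (19) follows.

Finally, on $I$ we have $T(|x|)\lesssim T(\rho)(1+u)e^u$ and $w\ge e^{3u/4}$. By (16),
$$\mathbb E|D|/w\lesssim e^{-u/5}\sqrt{T(\rho)/m}.$$
Now (20) follows from (18), since $\int_Ie^{-u/5}dx\lesssim1/\rho$ and $\rho T(\rho)\asymp p(\rho)$. ∎

### B. Proof of Theorem II.3(i)

Take $\rho=\sqrt{2\ln m}-2$. Then $\lambda=\ln m-O(\sqrt{\ln m})$, so $d\le\lambda-\rho$ if $t_0$ is large. Lemma V.1 applies with $\beta=1$, and (2) gives $mT(\rho+1)\gtrsim e^\rho/\rho$.

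Let $\Delta(g)=P_mg-\int gp\,dx$, so that $\Delta(f')=-\int_{\mathbb R}f''D\,dx$. The integral over $I$ is controlled by (20). For $|x|=\rho\cosh y\ge\rho$, applying (17) to $f''$ and using (18) gives $|f''(x)|\lesssim\rho^2e^{-\rho y+\lambda y^2}$ for $f\in\mathcal F$. Also
$$\lambda y^2\le\lambda\sinh^2y\le\frac{x^2-\rho^2}2-2(b+1)(|x|-\rho).$$
By (2), therefore,
$$|f''(x)|\,T(|x|)\lesssim\rho^2p(\rho)\,e^{-\rho y-(|x|-\rho)} .$$

For $\rho\le|x|\le\rho+1$, (16) gives $\mathbb E|D(x)|\le T(|x|)/\sqrt{mT(\rho+1)}$. For $|x|\ge\rho+1$, we use $\mathbb E|D(x)|\le2T(|x|)$ and $y\ge\rho^{-1/2}$. Altogether,
$$\mathbb E\sup_{f\in\mathcal F}|\Delta(f')|\lesssim\rho^2e^{-\sqrt\rho}\,p(\rho)\lesssim\frac{p(\rho)}{\ln m}.$$
By (19) and Markov's inequality, (4) holds on $\mathbb R$ with probability $1-O(1/\ln m)$. Lemma III.3 then gives the required density.

It remains to show that $N_{m,n}\ge\kappa$ for $n\ge n_0$. Choose short disjoint intervals $E_1,\dots,E_{2\kappa-1}$ of equal length around the turning points of $p$, so that
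$$P(E_1)>P(E_2)<P(E_3)>\cdots.$$
Any density satisfying these inequalities has at least $\kappa$ modes. The law $P$ is determined by its moments, so convergence of all moments to those of $P$ implies weak convergence [15, Thm. 4.5.5]. Hence there are $n_0$ and $\eta>0$ such that the inequalities hold for every law whose first $2n_0$ moments are within $\eta$ of those of $P$. The sample moments are this close with probability $1-O(1/m)$. ∎

### C. Proof of the upper bound in Theorem II.3(ii)

Let $K=4\alpha+10$. If $t^K>\sqrt m$, then $t\sqrt{\ln t}\gtrsim n$, and Lemma III.1 suffices. Otherwise define $\rho$ by $mT(\rho)=t^K$. By (2),
$$\rho\asymp\sqrt{\ln m},\qquad\lambda=\ln m-K\ln t+O(\sqrt{\ln m}),$$
so Lemma V.1 applies with $\beta\asymp t$. The right side of (19) is then of order $t^{-2\alpha}p(\rho)$, and that of (20) is of order $t^{-2\alpha-1}p(\rho)$. Integrating by parts and using Markov's inequality, we get with probability $1-O(1/t)$
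$$\Big|\int_If'\,dD\Big|\le\frac{\varepsilon_0}3\int_I|fp'|\,dx,\qquad f\in\mathcal F. \tag{22}$$

Put $\ell=2(K+1)(\ln t)/\rho$. By (2), $mT(\rho+\ell)\lesssim1/t$. So with probability $1-O(1/t)$, all samples lie in $[-\rho-\ell,\rho+\ell]$ and $P_m(\mathbb R\setminus I)\le tT(\rho)$.

On each side of $I$, replace the restriction of $P_m$ by its Gauss quadrature rule with $k$ nodes, or keep it if it has at most $k$ atoms. This rule is a positive measure on the convex hull of the original atoms, and it is exact on $\Pi_{2k-1}$ [12, Sec. 3.4]. Call the sum of the two resulting measures $G$.

By (17) and (21), every $f\in\mathcal F$ satisfies $\ln|f|\le Ct\sqrt{\ln t}$ on the discs of radius $4\ell$ about $\pm\rho$. Within distance $\ell$ of $\pm\rho$, the derivative $f'$ therefore differs from its Taylor polynomial of degree $2k-1$ by at most
$$\ell^{-1}e^{Ct\sqrt{\ln t}}\sum_{j>2k}j4^{-j}\lesssim\rho\,4^{-k}e^{Ct\sqrt{\ln t}} .$$
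Hence
$$\Big|P_m(f'1_{\mathbb R\setminus I})-\int f'dG\Big|\lesssim t\,p(\rho)\,4^{-k}e^{Ct\sqrt{\ln t}} .$$
By (19), this is at most the right side of (22) for a suitable $k=O(t\sqrt{\ln t})$.

Spread the atoms of $G$ uniformly over short disjoint intervals outside $I$, and call the resulting function $q_{\rm out}$. Since $\mathcal F$ is compact, the intervals can be taken so short that this error is also at most the right side of (22). Then
$$\Delta(g)=P_mg-\int_Igp\,dx-\int gq_{\rm out}\,dx$$
satisfies (4). With $q_I$ from Lemma III.3, the density $q_I1_I+q_{\rm out}$ is matching and has at most $\kappa+2k$ modes. This completes the proof of Theorem II.3. ∎

## VI. An error lower bound of the Hellinger estimator

We return to the estimator (1) with a Gaussian prior, the choice recommended in [1]. The sign of $\hat p'$ is that of a polynomial of degree at most $2n+1$, so $\hat p$ has at most $n+1$ modes. By Theorem II.3, when $n\ge m^\eta$ a matching estimate has a fixed fraction of this maximum with high probability.

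One might avoid false modes by keeping $2n$ below $\ln m$. The next theorem shows what this costs in accuracy. In this section, constants may also depend on a fixed number $A_0$.

**Theorem VI.1.** *Let $p$ be a finite Gaussian mixture that is not a single Gaussian. Let $r$ be a Gaussian density with mean in $[-A_0,A_0]$ and variance at least $1/A_0$. For every $n\ge1$ and every positive polynomial $Q\in\Pi_{4n}$,*
$$\|r/Q-p\|_1\ge\exp(-Cn^{2/3}).$$

*Proof.* The function $p$ is entire of order 2. If it had no zeros, Hadamard's theorem would make it a single Gaussian. By conjugate symmetry it thus has a zero $z_0$ in the upper half-plane. The entire function $\Phi=pQ/r-1$ satisfies $\Phi(z_0)=-1$. Multiplying $r$ and $Q$ by a common constant, we may assume $r(0)=1$, and then $|\ln|r(z)||\lesssim1+|z|^2$.

Let $A$ be large, and suppose $\|r/Q-p\|_1\le e^{-3A^2}$. By (2), $p\ge e^{-A^2}$ on $[-A,A]$. So the subset $E$ of this interval on which $|r/Q-p|>e^{-A^2}p$ has measure at most $e^{-A^2}$. On $[-A,A]\setminus E$ we have
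$$|\Phi|\le2e^{-A^2},\qquad Q\le2r/p\le e^{CA^2}.$$
Choose $4n+1$ points of this set at mutual distances at least $A/(4n)$. Lagrange interpolation gives, for $|z|\le A$,
$$|Q(z)|\le e^{CA^2}\sum_{j=0}^{4n}\frac{(8n)^{4n}}{j!\,(4n-j)!}\le e^{CA^2}(4e)^{4n}.$$
Hence $\ln|\Phi|\le C(A^2+n)$ on the upper half-disc of radius $A$.

In that half-disc, the semicircle and $E$ together have harmonic measure $O(1/A)$ at $z_0$. Since $\ln|\Phi|$ is subharmonic,
$$0=\ln|\Phi(z_0)|\le-\tfrac12(A^2-\ln2)+C(A^2+n)/A .$$
This is false for $A=C'n^{1/3}$ with $C'$ large. ∎

**Corollary VI.2.** *Let $p$ and $r$ be as in Theorem VI.1, and let $\hat p$ be a matching density of the form (1). Both $r$ and $n$ may depend on the data. For fixed $k$ and $\eta>0$, the following hold with probability tending to 1 as $m\to\infty$.*

*(a) If $\hat p$ has at most $k$ modes, then $\|\hat p-p\|_1\ge\exp(-C(\ln m)^{2/3})$.*

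*(b) If $\|\hat p-p\|_1\le m^{-\eta}$, then $\hat p$ has at least $c_\eta\ln m\sqrt{\ln\ln m}$ modes, where $c_\eta>0$.*

*Proof.* Since $\hat p$ is integrable, $Q=\omega^2$ is positive. By Theorem II.3, $N_{m,\lceil\ln m\rceil}>k$ with probability tending to 1. In case (a), monotonicity in $n$ then gives $n<\lceil\ln m\rceil$, and Theorem VI.1 applies. In case (b), Theorem VI.1 gives $n\ge n_1:=\lfloor(\eta\ln m/C)^{3/2}\rfloor$. So $\hat p$ has at least $N_{m,n_1}$ modes, and the value of $t$ at $n_1$ is of order $\ln m$. ∎

The same proof applies to the Kullback–Leibler form $r/\omega$. The corollary covers the mixtures in Examples 1, 2 and 5 of [1].

## VII. Conclusion

For samples from a finite Gaussian mixture, exact moment matching is compatible with the true modes up to order $\ln m+O_P(\sqrt{\ln m})$ and no further. Beyond that order, the least number of modes is of order $t\sqrt{\ln t}$, and no change of prior, distance or parametrization can reduce it. For the Hellinger parametrization with a Gaussian prior, staying below the threshold rules out every polynomial rate unless the mixture is a single Gaussian.

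The forced modes can be low and lie in the tails, as Section V shows. They are therefore compatible with a small $L^1$ error, but they affect any procedure that counts or follows local maxima. Our results are asymptotic and use Gaussian tails. We have not determined the constants in Theorem II.3, the thresholds for the Laplace and Gumbel examples of [1], or whether the Hellinger estimate itself has the correct number of modes below the threshold.
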